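\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ns}{\mathbb{NS}}
\newcommand{\as}{\mathbb{AS}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\title{A Short Proof of the Sensitivity Bound for an Intersection of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The average sensitivity of a Boolean function $f:\{\pm1\}^n\to\{0,1\}$ is the expected number of coordinates whose flip changes its value:
$$
\as(f):=\sum_{i=1}^n \E\left|f(x)-f(x^i)\right|.
$$
Here and below, $x$ is uniform on $\{\pm1\}^n$, and $x^i$ is obtained from $x$ by negating $x_i$. Upper bounds on this quantity lead to low degree polynomial approximations, and from there to learning algorithms (see \cite{kkms}).

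A single halfspace has average sensitivity $O(\sqrt n)$ (see \cite{gl}). For an intersection of $k$ halfspaces, Nazarov bounded the Gaussian surface area by $O(\sqrt{\log k})$ (see \cite{kos}), and Harsha, Klivans and Meka \cite{hkm} obtained sensitivity bounds on the cube under a regularity assumption. Kane \cite{kane} then proved the bound $O(\sqrt{n\log k})$ for arbitrary halfspaces, and showed that it is optimal up to a constant when $2\le k\le 2^n$. We give a simpler proof of his upper bound, in the following form.

\begin{thm}[Kane]\label{mainThm}
If $f:\{\pm1\}^n\to\{0,1\}$ is the indicator of an intersection of $k\geq1$ halfspaces, then
$$
\as(f)\le\sqrt{8n\ln(k+1)}.
$$
\end{thm}

As in \cite{kane}, the argument applies to a larger class of functions. Throughout, ``increasing'' is meant in the weak sense.

\begin{defn}
A function $f:\{\pm1\}^n\to\R$ is \emph{unate} if there is an $s\in\{\pm1\}^n$ such that $s_if$ is increasing in $x_i$ for every $i$. We call $s$ an \emph{orientation} of $f$.
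\end{defn}

\begin{prop}[Kane]\label{mainProp}
If $F=f_1\vee\dots\vee f_k$, where each $f_j:\{\pm1\}^n\to\{0,1\}$ is unate, then
$$
\as(F)\le\sqrt{8n\ln(k+1)}.
$$
\end{prop}

The two earlier proofs that we know of are Kane's and its reworking by O'Donnell, Servedio and Tan \cite[Theorem 7.9]{ost}. They share one plan. The $f_j$ are added one at a time, and the change in the boundary at each step is controlled by sorting edges into cases. A step that adds measure $p$ is shown to cost $O(p\sqrt{n\log(1/p)})$, and the costs are summed using the concavity of this expression.

Our proof rests instead on one observation: \emph{for each $i$, the function $F$ is the absolute value of a function $v_i$ that is increasing in $x_i$, and the vector $(v_1,\dots,v_n)$ takes at most $k+1$ values.} Both facts can be read off a one-line formula for $v$. The usual argument for a single monotone function then applies to $F$ directly. No induction, edge case analysis or estimate for sets of small measure is needed.

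For completeness we also derive the bound on noise sensitivity, which is the form of the theorem used in learning theory.

\begin{defn}
For $\epsilon\in(0,1)$, let $y$ be obtained by negating each coordinate of $x$ independently with probability $\epsilon$. The \emph{noise sensitivity} of $f$ is $\ns_\epsilon(f):=\Pr(f(x)\ne f(y))$.
\end{defn}

\begin{cor}[Kane]\label{nsCor}
For $f$ as in Theorem \ref{mainThm} and $\epsilon\in(0,1)$,
$$
\ns_\epsilon(f)\le4\sqrt{\epsilon\ln(k+1)}.
$$
\end{cor}

\section{Proof of the Sensitivity Bound}

We start with the familiar identity behind the monotone case. If $g:\{\pm1\}^n\to\R$ is increasing in $x_i$, then
\begin{equation}\label{monoEqn}
\E\left|g(x)-g(x^i)\right|=\E\left[x_i\left(g(x)-g(x^i)\right)\right]=2\,\E[x_ig(x)],
\end{equation}
where the last step substitutes $x^i$ for $x$ in the second term. For a monotone Boolean $f$, summing over $i$ gives $\as(f)=2\,\E[x\cdot v(x)]$ with $v=(f,\dots,f)$. This is $O(\sqrt n)$ because $v$ takes at most two values. The general fact is the standard maximal inequality, often called Massart's lemma \cite{massart}, which we give with its usual proof.

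\begin{lem}\label{maxLem}
If $v:\{\pm1\}^n\to[-1,1]^n$ takes at most $N$ values, then $\E[x\cdot v(x)]\le\sqrt{2n\ln N}$.
\end{lem}
\begin{proof}
Let $\mu=\E[x\cdot v(x)]$, and let $V$ be the set of values of $v$. For real $t$, Jensen's inequality and the bound $\cosh u\le e^{u^2/2}$ give
$$
e^{t\mu}\le\E\, e^{t\,x\cdot v(x)}\le\sum_{w\in V}\E\, e^{t\,x\cdot w}=\sum_{w\in V}\prod_{i=1}^n\cosh(tw_i)\le Ne^{nt^2/2}.
$$
At $t=\mu/n$ this says that $\mu^2\le2n\ln N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mainProp}]
Let $s^{(j)}$ be an orientation of $f_j$, and define
$$
v(x):=\sgn\Bigg(\sum_{j=1}^k2^jf_j(x)\,s^{(j)}\Bigg),
$$
where the sign is taken in each coordinate and $\sgn(0)=0$. Every $s^{(j)}_if_j$ is increasing in $x_i$, so $v_i$ is increasing in $x_i$.

If $F(x)=0$ then $v(x)=0$. Otherwise $v(x)=s^{(j)}$ for the largest $j$ with $f_j(x)=1$, since $2^j$ exceeds the sum of all the earlier weights. Hence $v$ takes at most $k+1$ values, and $F=|v_i|$ for every $i$. By the triangle inequality, Equation \eqref{monoEqn} and Lemma \ref{maxLem},
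\[
\as(F)\le\sum_{i=1}^n\E\left|v_i(x)-v_i(x^i)\right|=2\,\E[x\cdot v(x)]\le\sqrt{8n\ln(k+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainThm}]
The indicator of a halfspace $\{a\cdot x>\theta\}$ or $\{a\cdot x\ge\theta\}$ is unate: take $s_i=1$ if $a_i\ge0$ and $s_i=-1$ otherwise. So Proposition \ref{mainProp} applies to $1-f$, the indicator of the union of the $k$ complementary halfspaces, and $\as(f)=\as(1-f)$.
\end{proof}

The proof is now complete. The next two remarks compare it with the earlier ones.

\begin{rmk}
The sets on which a given $j$ is the largest index with $f_j(x)=1$ are, after reversing the order of the indices, the increments of \cite{kane} and the caps of \cite{ost}. The inequality $\as(F)\le2\,\E[x\cdot v(x)]$ is implicit in \cite{kane}: it results from adding up the step-by-step inequalities there before estimating them. What we contribute is the representation $F=|v_i|$, which reduces this inequality to the triangle inequality, and the estimate of its right side in one piece, for which the measures of those sets are irrelevant.
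\end{rmk}

\begin{rmk}
The finer forms of the bound in those papers come out of the same argument. Suppose that $P=\E[F(x)]>0$, and let $\mu=\E[x\cdot v(x)]$. Since $v$ vanishes where $F=0$ and takes at most $k$ values elsewhere, the computation in Lemma \ref{maxLem}, conditioned on $F=1$, reads
$$
e^{t\mu/P}\le\E\left[e^{t\,x\cdot v(x)}\,\middle|\,F(x)=1\right]\le\frac kP\,e^{nt^2/2}.
$$
Taking $t=\mu/(Pn)$ gives $\as(F)\le 2\mu\le P\sqrt{8n\ln(k/P)}$, which is the dependence on $P$ found in Kane's proof. For $k\ge2$ this bound is increasing in $P\in(0,1]$, because $P^2\ln(k/P)$ has derivative $P(2\ln(k/P)-1)>0$. Thus $\as(F)\le\sqrt{8n\ln k}$, exactly as in \cite[Theorem 7.9]{ost}.
\end{rmk}

\section{Noise Sensitivity Application}

Nothing in this section is new. Like \cite{kane}, we use the random partition argument of Peres \cite{peres} and of Diakonikolas, Raghavendra, Servedio and Tan \cite{drst}.

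\begin{proof}[Proof of Corollary \ref{nsCor}]
Let $m=\lfloor1/\epsilon\rfloor$, so that $m\ge1/(2\epsilon)$. Give each coordinate $i$ an independent label $\ell(i)$, equal to each of $1,\dots,m$ with probability $\epsilon$ and to $0$ with the remaining probability. Independently choose a uniform $z\in\{\pm1\}^n$. For $b\in\{\pm1\}^m$, define $X(b)\in\{\pm1\}^n$ by $X(b)_i=z_ib_{\ell(i)}$, with the convention $b_0=1$. Once $\ell$ and $z$ are fixed, $X$ is an affine map, so $g=f\circ X$ is the indicator of an intersection of $k$ halfspaces in $m$ variables.

Now choose $b\in\{\pm1\}^m$ and $r\in\{1,\dots,m\}$ uniformly and independently. The point $X(b)$ is uniform and independent of $(\ell,r)$. It differs from $X(b^r)$ on the set $\{i:\ell(i)=r\}$, which contains each coordinate independently with probability $\epsilon$. Therefore, by Theorem \ref{mainThm},
\[
\ns_\epsilon(f)=\Pr\left(g(b)\ne g(b^r)\right)=\frac{\E_{\ell,z}[\as(g)]}{m}\le\sqrt{\frac{8\ln(k+1)}m}\le4\sqrt{\epsilon\ln(k+1)}.\qedhere
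\]
\end{proof}

\end{document}
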